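# Learning Under Drift Tolerates Dependence Down to Mixing Rate 1/k

Claude

*Autonomous unpublished manuscript*

## Abstract

Data streams are often both nonstationary and dependent. Hanneke and Yang (2019) showed that VC classes remain learnable in this situation. If the marginals drift by $O(T^\alpha)$ over $T$ rounds and the $\beta$-mixing coefficients are $O(k^{-r})$, their learner has cumulative excess risk $O(T^{1-(1-\alpha)r/(3+3r)})$. They left open whether this rate is optimal, how to prove lower bounds, and whether a learner can adapt to unknown drift. We answer all three questions. The optimal exponent is
$$1-(1-\alpha)\min\Big\{\frac13,\ \frac r{1+2r}\Big\},$$
and it is attained by one proper learner that is told nothing about the process. For classification with total variation drift, we determine the minimax rate up to constants for every hypothesis class and every sequence of mixing coefficients. Classes of finite Littlestone dimension never pay for dependence. Every other VC class keeps its rate for independent data if and only if the coefficients are $O(1/k)$.

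## 1 Introduction

Classical learning theory assumes that examples are independent and identically distributed. Each half of this assumption has been relaxed separately. For independent examples whose distribution moves by $\delta$ per round, the optimal excess risk per round is of order $\delta^{1/3}$ (Barve and Long, 1997; Long, 1999). For stationary dependent examples, mixing conditions give rates of uniform convergence (Yu, 1994).

Hanneke and Yang (2019) relaxed both halves at once and proved that the cumulative excess risk is still sublinear. Their bound is polynomially worse than the one for independent data at every polynomial mixing rate, however fast. They asked whether this loss is real, and pointed out that lower bounds seemed to need new constructions. One obstacle is that the learner is scored on the next point of the same stream, so dependence that makes estimation harder can make prediction easier.

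Three questions arise. *Is the known rate optimal? Can dependence force a worse rate than drift alone? Must the learner know how fast the distribution moves?* We show that the rate is not optimal, that dependence does hurt when mixing is slower than $1/k$, and that no knowledge of the drift is needed.

- **The optimal exponent.** The quantity $r/(3+3r)$ in the known bound can be replaced by $\min\{1/3,\ r/(1+2r)\}$, and by nothing larger. At $r=1$ this takes it from $1/6$ to $1/3$.
- **Adaptation at constant cost.** One learner attains this exponent without knowing the drift, the mixing rate or the horizon. For independent data it matches, up to a universal constant, the guarantee that Hanneke and Yang obtain from the entire sequence of drift magnitudes.
- **The class decides whether dependence matters.** For classification, the minimax rate takes one of three forms, according to whether the VC and Littlestone dimensions are finite.

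**Organization.** Section 2 defines the model. Section 3 describes a stream for threshold classifiers that explains the exponent. Section 4 states the lower bounds, examines the earlier analysis and gives the matching upper bounds. All proofs are in the appendices.

### 1.1 Related work

Learning from independent drifting examples was studied by Helmbold and Long (1994), Barve and Long (1997) and Long (1999). Mohri and Muñoz Medina (2012) measured drift by discrepancy, and Besbes et al. (2015) analyzed restarted online algorithms under a variation budget. Mazzetto and Upfal (2023) adapt to unknown drift for independent data, with an iterated logarithm in the estimation term. Our cumulative guarantee has no such factor and allows dependence.

For stationary $\beta$-mixing data, Yu (1994) obtained uniform rates approaching $n^{-r/(1+r)}$ under slow mixing. Arcones and Yu (1994) and Doukhan et al. (1995) proved uniform central limit theorems under fast mixing. More recent work includes bounds under bracketing conditions (Deb and Mukherjee, 2024) and sharp rates for the square loss (Ziemann et al., 2024). Kuznetsov and Mohri (2017) give generalization bounds for nonstationary mixing processes. These results do not give lower bounds for predicting a drifting stream.

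Our proofs use several existing techniques. Blocking along Cantor-like sets comes from Merlevède et al. (2009), and was combined with Berbee's coupling by Banna et al. (2016). The recursive aggregation in Section 4.3 is that of Pasteris et al. (2024). Section 4.4 builds experts from past instances (Lazaric and Munos, 2009) by running a realizable learner on all labelings (Hopkins et al., 2022). It combines them by online chaining (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015).

## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive constants that may change between lines and are universal unless stated otherwise. Time intervals are sets of integers. We write $Pf=\int f\,dP$ and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

**Prediction on a stream.** Let $\mathcal F$ be a countable class of measurable functions from a standard Borel space to $[0,1]$, with pseudo-dimension $d\ge1$. The data $Z_1,Z_2,\dots$ have marginals $P_1,P_2,\dots$. In round $t$ the learner chooses $\hat f_t$ using $Z_1,\dots,Z_{t-1}$ and private randomness. It is *proper* if $\hat f_t\in\mathcal F$. Its cumulative excess risk, or *regret*, is
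$$R_T=\sum_{t=1}^T\Big(\mathbb E\,\hat f_t(Z_t)-\inf_{f\in\mathcal F}P_tf\Big).$$

**Drift and mixing.** The discrepancy drift and the total variation drift are
$$\Delta_t=\sup_{f\in\mathcal F}|P_tf-P_{t-1}f|,\qquad \Delta_t^{\rm tv}=\|P_t-P_{t-1}\|\ge\Delta_t .$$
Both are zero at $t=1$. The mixing coefficient $\beta_k$ is the supremum over $\ell$ of the total variation distance between the joint law of $(Z_t)_{t\le\ell}$ and $(Z_t)_{t\ge\ell+k}$ and the product of their laws. Hanneke and Yang assume, for some $\alpha\in[0,1)$ and $r>0$, that
$$\sum_{t\le T}\Delta_t=O(T^\alpha),\qquad \beta_k=O(k^{-r}).\tag{1}$$
Throughout, we set
$$s=\min\Big\{\frac12,\frac r{1+r}\Big\},\qquad \theta(\alpha)=1-(1-\alpha)\frac s{1+s}=1-(1-\alpha)\min\Big\{\frac13,\frac r{1+2r}\Big\}.$$

**Classification.** Here $Z_t=(X_t,Y_t)\in\mathcal X\times\{0,1\}$ with $\mathcal X$ countable. The class $\mathcal F$ consists of the losses $\mathbf 1\{h(x)\ne y\}$ for $h$ in a countable class $\mathcal H$, and $d$ is the VC dimension of $\mathcal H$. The learner may use classifiers outside $\mathcal H$.

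Consider a complete binary tree of depth $k$ with an instance at each internal node. A root-to-leaf path is a sequence of $k$ labeled examples, where each label records the branch taken. The *Littlestone dimension* of $\mathcal H$ is the largest depth of a tree in which every path is consistent with some $h\in\mathcal H$ (Littlestone, 1988).

**Minimax regret.** Let $1\le V\le T$, and let $b:\{1,2,\dots\}\to[0,1]$ be nonincreasing. We write $\mathcal M(\mathcal H)$ for the minimax value of $R_T$ over processes with $\sum_{t\le T}\Delta_t^{\rm tv}\le V$ and $\beta_k\le b(k)$ for all $k$. We will compare it with
$$\Gamma_d=\min\Big\{T,\ (dVT^2)^{1/3}+\inf_{k\ge1}\big(\sqrt{dkVT}+T\,b(k)\big)\Big\}.$$

## 3 Warm-up: thresholds and rare bursts

The usual way to make estimation hard with dependent data is to repeat each example many times. This does not give a hard prediction problem, since the learner can copy the previous label. We need dependence that the learner cannot exploit.

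**Example 1.** Let $\mathcal H$ be the thresholds on the rationals in $[0,1]$. Divide time into epochs of length $m$. Each epoch has its own secret threshold, and hence its own sequence of the first $k$ labeled queries of a binary search for that threshold. Most rounds show a fixed example that every threshold classifies correctly. In each round, with probability $1/m$, a *burst* begins, and the stream plays the binary search in order.

Bursts occupy a fraction $p\approx k/m$ of the time. An informal calculation shows what this construction gives.

**The learner errs at rate $p$.** An epoch contains about one burst. The labels of its first burst look like fair coins, whereas the secret threshold makes no mistakes.

**Dependence and drift are both small.** The past affects the future only through a burst in progress. Thus $\beta_j=O(p)$ for $j<k$ and $\beta_j=0$ afterwards, which permits $p\approx k^{-r}$. Since bursts start at random times, the marginal is constant within an epoch. It moves by only $p$ between epochs, so the drift per round is
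$$\delta\approx p/m\approx p^2/k\approx p^{2+1/r}.$$

The excess risk per round is therefore about $\delta^{r/(1+2r)}$. This exceeds the independent rate $\delta^{1/3}$ exactly when $r<1$.

## 4 Lower bounds and matching guarantees

We first make Example 1 rigorous for general classes. We then explain where the earlier analysis loses, and give two learners that match the lower bounds.

### 4.1 Lower bound from bursts

**Definition 4.1 (Rich classes).** A class $\mathcal H$ is *$d$-rich* if there is a labeled example $z_0$ with the following property. For every $k$ there are $d$ trees of depth $k$ such that, for every choice of one path from each tree, some $h\in\mathcal H$ is consistent with $z_0$ and with all $d$ paths.

Every class of infinite Littlestone dimension is 1-rich. Indeed, split it according to the label of a fixed instance. One part still has infinite dimension, since a union of two classes with finite mistake bounds has a finite mistake bound. Separate thresholds on $d$ copies of $\mathbb Q\cap[0,1]$ form a $d$-rich class of VC dimension $d$.

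**Theorem 4.1.** *If $\mathcal H$ shatters $d$ points, then $\mathcal M(\mathcal H)\ge c\min\{T,(dVT^2)^{1/3}\}$. If $\mathcal H$ is $d$-rich, then $\mathcal M(\mathcal H)\ge c\,\Gamma_d$.*

The first statement is the familiar bound for independent data. The second accounts for dependence. It also has a version for a single infinite process, which is the form in which (1) is posed.

**Corollary 4.2.** *Let $\mathcal H$ have infinite Littlestone dimension, and fix any learner.*

*(a) For $\alpha\in(0,1)$, some process satisfying (1) has $\limsup_T R_T/T^{\theta(\alpha)}>0$.*

*(b) For $\alpha=0$ and any $\theta'<\theta(0)$, some process satisfying (1) has $R_T\ne O(T^{\theta'})$.*

*These processes satisfy (1) even with $\Delta_t^{\rm tv}$ in place of $\Delta_t$.*

Both results are proved in Appendix B.

**Takeaways.** Slow mixing hurts already at VC dimension one. It does so for randomized improper learners, and the burst streams that show this contain no label noise.

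### 4.2 The earlier analysis and where it loses

**Theorem 4.3** (Theorem 1 of Hanneke and Yang, 2019). *Under (1), a learner that knows $\alpha$ and $r$ achieves $R_T=O(T^{1-(1-\alpha)r/(3+3r)})$.*

Their learner keeps every $k$-th point of a window of length $m$ and minimizes the empirical risk. The analysis replaces these points by independent ones and obtains an estimation error of order $\sqrt{dk/m}+(m/k)\beta_k$. A finer coupling reduces the second term to $\beta_k$. However, the first term still treats the whole stream as dependent at range $k$, although only a $\beta_k$ fraction of it can be.

We instead remove dependence one scale at a time, and at each scale we charge only the blocks where the coupling fails. For an interval $I$, write
$$U(I)=\sup_{f\in\mathcal F}\Big|\sum_{t\in I}\big(f(Z_t)-P_tf\big)\Big|.$$

**Lemma 4.4.** *Suppose $\beta_k\le Bk^{-r}$ for all $k$, and let $|I|=m\ge d$. If $r\ne1$, then $\mathbb E\,U(I)\le Cm(d/m)^s$. If $r=1$, then $\mathbb E\,U(I)\le C\sqrt{dm}\,\log^{3/2}(em/d)$. The constant depends only on $B$ and $r$.*

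The lemma needs neither stationarity nor a bracketing condition.

### 4.3 An optimal learner with no parameters

Call $I=(in,(i+1)n]$ *dyadic* if $i\ge1$ and $n\in\{1,2,4,\dots\}$. Let $I^-$ be the preceding $n$ rounds, and let $f_I\in\mathcal F$ minimize $\sum_{t\in I^-}f(Z_t)$ to within $1$. We define a strategy $A_I$ for the rounds of $I$ recursively.

- If $|I|=1$, it plays $f_I$.
- Otherwise it runs exponential weights on two experts. The first always plays $f_I$. The second follows $A_{I'}$ and then $A_{I''}$, where $I'$ and $I''$ are the halves of $I$.

Each strategy outputs a distribution on $\mathcal F$ and is scored by its mean loss. The learner plays arbitrarily in round 1, and samples from $A_I$ on each *root* interval $I=(2^j,2^{j+1}]$.

**Theorem 4.5.** *Suppose $\beta_k\le Bk^{-r}$ for all $k$, with $r\neq1$. For every $T\ge2$, this proper learner satisfies*
$$R_T\le C\sum_{t=2}^T\ \min_{1\le m<t}\Big\{\Big(\frac dm\Big)^s+\sum_{q=t-m+1}^t\Delta_q\Big\},$$
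*where $C$ depends only on $B$ and $r$. For $r=1$ the bound holds with $d\log^3(eT)$ in place of $d$.*

For independent data we may take $B=1$ and $r=2$. The bound is then that of Theorem 2 of Hanneke and Yang, whose learner is given every $\Delta_t$. This answers their question about adaptation.

**Corollary 4.6.** *Under (1), the same learner has $R_T=O(T^{\theta(\alpha)})$ for $r\ne1$, and $R_T=O(T^{\theta(\alpha)}\log T)$ for $r=1$.*

The proofs are in Appendix C. Together with Corollary 4.2, this identifies $\theta(\alpha)$ as the optimal exponent.

Hanneke and Yang asked in particular whether $O(T^{(3+r)/(3+2r)})$ is achievable when $\alpha=0$. Since $\theta(0)=\max\{2/3,\ (1+r)/(1+2r)\}$, it is achievable for all VC classes exactly when $r\le3$.

### 4.4 Exact rates for every hypothesis class

For classification with total variation drift, a second learner removes the logarithm at $r=1$ and handles arbitrary mixing coefficients. It uses old data only to list candidate classifiers. It then chooses among them by an online algorithm whose guarantee holds for every sequence.

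**Theorem 4.7.** *If $\mathcal H$ has VC dimension $d\ge1$, then $\mathcal M(\mathcal H)\le C\,\Gamma_d$.*

By Theorem 4.1, the worst minimax regret among classes of VC dimension $d$ is therefore $\Gamma_d$, up to universal constants. We also obtain the rate of each individual class.

**Corollary 4.8.** *Let $|\mathcal H|\ge2$. Up to constants depending only on $\mathcal H$, the minimax regret is as follows.*

| Class | $\mathcal M(\mathcal H)$ |
|---|---|
| Finite Littlestone dimension | $(VT^2)^{1/3}$ |
| Finite VC dimension, infinite Littlestone dimension | $(VT^2)^{1/3}+\inf_k\big(\sqrt{kVT}+T\,b(k)\big)$ |
| Infinite VC dimension | $T$ |

*In the second row, $\mathcal M(\mathcal H)=O((VT^2)^{1/3})$ uniformly over $1\le V\le T$ if and only if $b(k)=O(1/k)$.*

The proofs are in Appendix D.

**Revisiting the bursts.** Example 1 needs binary searches of unbounded length. The table shows that long sequences of unpredictable but consistent labels are the only way in which dependence can worsen the rate. It also shows that the mixing coefficients need not be summable, as they are usually assumed to be in central limit theorems.

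## 5 Conclusion

Under drift, $\beta$-mixing dependence leaves the optimal rate unchanged down to coefficients of order $1/k$. For slower mixing it has a cost, which is paid by exactly those VC classes that are not online learnable.

Two questions remain. At the single value $r=1$, our bound for proper learning under discrepancy drift exceeds the lower bound by a factor $\log T$. We remove that factor only for classification with total variation drift. In addition, the learner of Theorem 4.7 enumerates labelings, and we do not know whether it has an oracle-efficient version.

## References

- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.
- M. Arcones and B. Yu. Central limit theorems for empirical and U-processes of stationary mixing sequences. *J. Theoretical Probability*, 1994.
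- M. Banna, F. Merlevède and P. Youssef. Bernstein-type inequality for a class of dependent random matrices. *Random Matrices: Theory and Applications*, 2016.
- R. Barve and P. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 1997.
- H. Berbee. *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, 1979.
- O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
- N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 1999.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. Preprint, 2024.
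- P. Doukhan, P. Massart and E. Rio. Invariance principles for absolutely regular empirical processes. *Annales de l'IHP*, 1995.
- P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.
- S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.
- S. Hanneke and L. Yang. Statistical learning under nonstationary mixing processes. *AISTATS*, 2019. arXiv:1512.08064.
- D. Helmbold and P. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 1994.
- M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
- V. Kuznetsov and M. Mohri. Generalization bounds for non-stationary mixing processes. *Machine Learning*, 2017.
- A. Lazaric and R. Munos. Hybrid stochastic-adversarial on-line learning. *COLT*, 2009.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
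- P. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 1999.
- A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.
- F. Merlevède, M. Peligrad and E. Rio. Bernstein inequality and moderate deviations under strong mixing conditions. *High Dimensional Probability V*, 2009.
- M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.
- S. Pasteris, C. Hicks, V. Mavroudis and M. Herbster. Online convex optimisation: the optimal switching regret for all segmentations simultaneously. *NeurIPS*, 2024.
- B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 1994.
- I. Ziemann, S. Tu, G. Pappas and N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. *ICML*, 2024.

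## A Standard tools

**(T1) Rademacher bound.** For fixed points $z_1,\dots,z_n$ and independent uniform signs $\sigma_i$, we have $\mathbb E\sup_{f\in\mathcal F}|\sum_i\sigma_if(z_i)|\le C\sqrt{dn}$. See, for example, Appendix A of Hanneke and Yang (2019).

**(T2) Coupling** (Berbee, 1979; Doukhan et al., 1995). Let $W_1,\dots,W_n$ be successive finite blocks of the process. Suppose the first time of each block exceeds the last time of the previous block by at least $k$. Then they can be coupled with independent blocks $W_i'$ such that $W'_i$ has the law of $W_i$ and $\Pr(W_i'\ne W_i)\le\beta_k$.

**(T3) Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Consider two experts with losses in $[0,1]$. Exponential weights tuned for $n$ rounds has regret at most $\sqrt n$ on every prefix of those rounds.

**(T4) Prod** (Cesa-Bianchi et al., 2007). Give finitely many experts positive weights $\pi(u)$ of total at most $1$. Let $0<\eta\le1/2$, and multiply the weight of $u$ by $1-\eta\ell_t(u)$ after each loss $\ell_t(u)\in[-1,1]$. If $\bar\ell_t$ is the weighted mean loss, then for every $u$,
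$$\sum_t\big(\bar\ell_t-\ell_t(u)\big)\le\frac{\ln(1/\pi(u))}\eta+\eta\sum_t\ell_t(u)^2 .$$
This follows by comparing the final weight of $u$ with the total weight, using $-x-x^2\le\ln(1-x)\le-x$ for $|x|\le1/2$.

**(T5) Optimal realizable learning** (Hanneke, 2016). For a class of VC dimension $d$ there is a deterministic learner $\mathbb A$ with the following property. Given $n$ i.i.d. instances labeled by any $h\in\mathcal H$, its error exceeds $C_0(d+v)/n$ with probability at most $e^{-v}$, for every $v>0$. Here $C_0$ is universal.

**(T6) Online learning** (Alon et al., 2021). A class of Littlestone dimension $L$ has an online learner with expected regret $O(\sqrt{Lm})$ on every sequence of $m$ labeled examples.

## B Proofs of the lower bounds

We use two families of processes. Each is indexed by hidden choices, which we draw uniformly at random. Drift and mixing always refer to the process with these choices fixed. In both families, every round contributes a nonnegative amount to the regret.

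**Lemma B.1 (Noise).** *Suppose $\mathcal H$ shatters $d$ points. Let $m\ge d$ and $\varepsilon=\frac18\sqrt{d/m}$. There is a family of independent processes with total variation drift at most $2\varepsilon T/m$ on which every learner has average regret at least $\varepsilon T/2$.*

*Proof.* Divide time into epochs of length $m$. Draw instances uniformly from the shattered set. For each epoch and point, a hidden sign decides whether the label has mean $\frac12+\varepsilon$ or $\frac12-\varepsilon$. The marginal changes only between epochs, by at most $2\varepsilon$.

The class contains the Bayes classifier, so a round contributes $2\varepsilon$ times the probability of disagreeing with it. Flipping one hidden sign changes the law of the history by at most $16\varepsilon^2m/d=1/4$ in KL divergence. By Pinsker's inequality, the total variation distance is below $1/2$. The learner therefore guesses that sign wrongly with probability at least $1/4$. ∎

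**Lemma B.2 (Bursts).** *Suppose $\mathcal H$ is $d$-rich. Let $k\ge1$, $2dk\le m\le T$ and $p=dk/m$. There is a family of processes such that:*

1. *every $P_t$ has a classifier in $\mathcal H$ with zero risk;*
2. *the total variation drift is at most $pT/m$;*
3. *$\beta_j\le2p$ for $j<k$, and $\beta_j=0$ for $j\ge k$;*
4. *every learner makes on average at least $pT/44$ mistakes during bursts.*

*Proof.* Divide time into epochs of length $m$. The hidden choices are one path in each of the $d$ trees for each epoch. Let $(\omega_t)_{t\in\mathbb Z}$ be i.i.d., equal to each of $1,\dots,d$ with probability $1/m$ and to $0$ otherwise.

If $\omega_{t-k+1},\dots,\omega_t$ all vanish, set $Z_t=z_0$. Otherwise round $t$ is part of a burst. If the latest nonzero symbol is $\omega_{t-a+1}=i$, let $Z_t$ be the $a$-th example on path $i$ of the epoch containing $t$.

**Part 1: marginals.** Richness gives the first claim. The marginal is constant within each epoch and puts mass at least $1-p$ on $z_0$. This gives the second claim.

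**Part 2: mixing.** Fix $\ell$, and recompute the future after setting $\omega_t=0$ for all $t\le\ell$. The result is independent of the past. It differs from the true future only if one of $\omega_{\ell-k+2},\dots,\omega_\ell$ is nonzero, which has probability at most $p$. Making this replacement in both the joint law and the product law gives $\beta_j\le2p$. From time $\ell+k$ onwards the two futures coincide, so $\beta_j=0$ for $j\ge k$.

**Part 3: mistakes.** Fix a complete epoch and an index $i$. Consider the epoch together with the preceding $k-1$ times. Let $E_i$ be the event that $i$ occurs exactly once in this range, at one of the first $m-k+1$ times of the epoch, and is followed by $k-1$ zeros. Then
$$\Pr(E_i)=\frac{m-k+1}m\Big(1-\frac dm\Big)^{k-1}\Big(1-\frac1m\Big)^{m-1}\ge\frac1{4e}\ge\frac1{11}.$$

Condition on any value of $\omega$ in $E_i$. Path $i$ of this epoch is then shown once, in order, and no other observation depends on it. Each of its labels is uniform given the history and the current instance. The learner thus makes $k/2$ mistakes on it in expectation.

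Summing over $i$ gives at least $dk/22=pm/22$ mistakes per complete epoch. Complete epochs cover at least $T/2$ rounds. ∎

### B.1 Proof of Theorem 4.1

For the first statement, apply Lemma B.1 with $m=\max\{d,\lceil(T\sqrt d/V)^{2/3}\rceil\}$. The drift is at most $V/4$, and $\varepsilon\ge c\min\{1,(dV/T)^{1/3}\}$.

Now let $\mathcal H$ be $d$-rich, and put $x=dV/T$. The roots of the $d$ trees are shattered, so the first statement applies. It already gives $cT$ when $x>1/9$. Assume therefore that $x\le1/9$.

Let $k^*$ be the least positive integer with $b(k^*)\le\sqrt{k^*x}$. Set
$$k=\min\{k^*,\lfloor1/(9x)\rfloor\},\qquad m=\big\lceil3dk/\sqrt{kx}\,\big\rceil=\big\lceil3(T/V)\sqrt{kx}\,\big\rceil .$$
Since $\sqrt{kx}\le1/3$ and $V\ge1$, we have $2dk\le m\le T$. Also $\sqrt{kx}/6\le p\le\sqrt{kx}/3$.

The processes of Lemma B.2 have drift at most $p^2T/(dk)\le V/9$. They meet the mixing constraint because, for $1\le j<k$,
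$$b(j)\ge b(k-1)>\sqrt{(k-1)x}\ge\sqrt{kx/2}\ge2p .$$
Hence $\mathcal M(\mathcal H)\ge T\sqrt{kx}/264$.

If $k=k^*$, then $\sqrt{kx}\ge\frac12\inf_j(\sqrt{jx}+b(j))$. Otherwise $kx\ge1/18$. In either case, combining this with the first statement gives $c\,\Gamma_d$. ∎

### B.2 Proof of Corollary 4.2

If $\alpha>0$, let $\alpha'=\alpha$. If $\alpha=0$, choose $\alpha'\in(-s,0)$ with $\theta(\alpha')>\theta'$.

We use independent constructions on the stages $(n,2n]$, where $n=1,2,4,\dots$. Each has $d=1$ and
$$m=\big\lceil n^{(1-\alpha')/(1+s)}\big\rceil\le n.$$

- If $r\ge1$, use Lemma B.1, with the same instance in every stage.
- If $r<1$, use Lemma B.2 with $k=\lfloor m^{1/(1+r)}/2\rfloor$. Then $p$ is of order $m^{-s}$ and $2p\le k^{-r}$.

Output $z_0$ in round 1, and in the finitely many stages where $k=0$.

At most one stage meets both a given past and a given future, so $\beta_j\le j^{-r}$. Every marginal in stage $n$ is within $O(m^{-s})$ of one fixed distribution. The drift of the stage, including the step into it, is therefore $O(nm^{-1-s})=O(n^{\alpha'})$. Summing over stages gives (1).

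Let $G_n$ be the regret in stage $n$ in the noise case, and the expected number of mistakes during its bursts in the other case. For all hidden choices, $0\le G_n\le Cnm^{-s}$ and $G_n\le R_{2n}$.

Earlier stages act only as private randomness for the learner. So the lemmas show that $G_n$ has average at least $cnm^{-s}$ for all large $n$. The quantity $nm^{-s}$ is of order $n^{\theta(\alpha')}$. By the reverse Fatou lemma, some hidden choices give $\limsup_nG_n/n^{\theta(\alpha')}>0$. ∎

## C Proofs for the parameter-free learner

### C.1 Proof of Lemma 4.4

Choose $J\ge0$ with $2^J\le(m/d)^{1/(1+r)}<2^{J+1}$. Let $g_1,\dots,g_J>0$ have sum at most $1$, and put $a_j=\lfloor g_j2^j\rfloor$.

**Step 1: pass to a set with gaps at every scale.** Starting from $K_0=\{0\}$ and $\ell_0=1$, define
$$K_j=K_{j-1}\cup(K_{j-1}+\ell_{j-1}+a_j),\qquad\ell_j=2\ell_{j-1}+a_j .$$
Then $K_j\subseteq[0,\ell_j)$ has $2^j$ elements, its halves are at distance $a_j+1$, and $2^j\le\ell_j\le2^{j+1}$.

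The periodic set $K=K_J+3\cdot2^J\mathbb Z$ has density $1/3$. Its consecutive copies of $K_J$ are at distance greater than $2^J$. A sum over $I$ is three times the average, over all shifts $u$ in one period, of the sum over $I\cap(K+u)$. By convexity, it suffices to bound the deviation over $I\cap(K+u)$ for each fixed $u$.

Call the nonempty intersections of $I$ with the constituent copies of $K_j$ the *level-$j$ blocks*. There are at most $m/2^j+2\le3m/2^j$ of them. Let $\Phi_j$ be the expected uniform deviation when these blocks are drawn independently, each from its true law.

By (T2), the true expected deviation is at most $\Phi_J+m\beta_{2^J}$. By symmetrization and (T1), $\Phi_0\le C\sqrt{dm}$.

**Step 2: compare consecutive scales.** For each level-$j$ block $Q$, couple a sample $W_Q$ from its true law with a sample $W_Q'$ whose two halves are independent. By (T2), we can arrange that $\Pr(W_Q\ne W_Q')\le2\beta_{a_j+1}$. Do this independently for different blocks.

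The processes
$$D_Q(f)=\sum_{t\in Q}\big(f(W_{Q,t})-f(W'_{Q,t})\big)$$
are independent. They have mean zero because the coupling preserves every marginal. Symmetrization gives
$$\Phi_j\le\Phi_{j-1}+2\,\mathbb E\sup_f\Big|\sum_Q\sigma_QD_Q(f)\Big|.$$

Condition on the samples, and let $N$ be the number of blocks where they differ. Only these blocks contribute. Separate the terms by their position in the block and by the sample they come from. This gives at most $2^{j+1}$ Rademacher sums, each over at most $N$ points. By (T1) and Jensen's inequality,
$$\Phi_j-\Phi_{j-1}\le C2^j\sqrt{d\,\mathbb EN}\le C\sqrt{dm\,2^j\beta_{a_j+1}} .$$

**Step 3: sum over scales.** Since $a_j+1\ge g_j2^j$, we obtain, with $C$ depending on $B$ and $r$,
$$\mathbb E\,U(I)\le C\sqrt{dm}\Big(1+\sum_{j=1}^J2^{j(1-r)/2}g_j^{-r/2}\Big)+Cm(d/m)^{r/(1+r)} .$$

- For $r>1$, take $g_j=1/(2j^2)$. The sum is bounded.
- For $r<1$, take $g_j=1/(2(J-j+1)^2)$. The sum is $O(2^{J(1-r)/2})$, and $\sqrt{dm}\,2^{J(1-r)/2}\le m(d/m)^{r/(1+r)}$.
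- For $r=1$, take $g_j=1/J$. The sum is $J^{3/2}$. ∎

### C.2 Proof of Theorem 4.5

Let $\psi(n)=(d/n)^s$, replacing $d$ by $d\log^3(eT)$ if $r=1$. The function $n\psi(n)$ is increasing and at least $\sqrt n$. For intervals of length at most $T$, we have $\mathbb E\,U(I)\le C|I|\psi(|I|)$. This follows from Lemma 4.4, or trivially when $|I|<d$.

Write $o_t$ for the minimum in the theorem. Consider only dyadic intervals that meet $[1,T]$, and let $D(I)$ be the sum of $\Delta_q$ over $q\in I^-\cup I$ with $q\le T$.

**Step 1: one interval.** Let $|I|=n$. Since $f_I$ nearly minimizes the empirical risk on $I^-$, for every $t\in I\cap[1,T]$ we have
$$P_tf_I-\inf_fP_tf\le2D(I)+\frac{2U(I^-)+1}n .$$
The realized loss of $f_I$ exceeds the sum of its risks by at most $U(I\cap[1,T])$. Hence the regret of $f_I$ on these rounds is at most $2nD(I)+Cn\psi(n)$.

**Step 2: choose a subtree.** Call $I$ *rough* if $|I|>1$ and $D(I)>\psi(|I|)$. Starting from the roots, split every rough interval and stop at every other interval.

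By (T3), $A_I$ loses at most $\sqrt{|I|}$ more than either of its experts. Compare it with the two halves when $I$ is split, and with $f_I$ otherwise. Step 1 then bounds the charge to each visited interval by $C|I|\psi(|I|)$. For a singleton, this holds because one round costs at most $1$.

Every visited interval is a root or a half of a rough interval. Summing the geometric series for the roots gives
$$R_T\le CT\psi(T)+C\sum_{I\text{ rough}}|I|\psi(|I|).$$

**Step 3: charge rough intervals to later rounds.** Let $I^+$ be the $|I|$ rounds after $I$. For each length, at most two intervals have $I^+\not\subseteq[1,T]$. Together they contribute at most $CT\psi(T)$.

Take any other rough $I$, of length $n$, and any $t\in I^+$. If $m\ge3n$, the drift sum in the definition of $o_t$ is at least $D(I)>\psi(n)$. If $m<3n$, then $\psi(m)\ge\psi(n)/\sqrt3$. Thus $\psi(n)\le\sqrt3\,o_t$.

Charge $\psi(n)$ to each $t\in I^+$. A round receives at most one charge for each dyadic length, and these charges decrease geometrically with the length. Its total is at most $\sqrt3\,o_t/(1-2^{-s})$. Finally, $o_t\ge\psi(T)$, so the term $T\psi(T)$ is absorbed as well. ∎

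### C.3 Proof of Corollary 4.6

Use the window $\min\{m,t-1\}$ in Theorem 4.5. Each $\Delta_q$ is counted at most $m$ times, so
$$R_T\le C\Big(T\psi(m)+T\psi(T)+m\sum_{t\le T}\Delta_t\Big).$$
Take $m=\lceil T^{(1-\alpha)/(1+s)}\rceil$ when $r\ne1$, and $m=\lceil T^{2(1-\alpha)/3}\log T\rceil$ when $r=1$. ∎

## D Proofs of the exact rates

### D.1 Proof of Theorem 4.7

Fix $k$ and a window length $m\ge4dk$. The learner predicts arbitrarily on the first window. We describe and analyze it on a later window $I=(\tau,\tau+m]\cap[1,T]$.

Let $D$ be the total variation drift accumulated over $I$ and the preceding window, and put $\gamma=D+b(k)$. Let $\mu$ be the law of $X_\tau$. Fix $h\in\mathcal H$ whose risk under $P_\tau$ is within $1/m$ of optimal. The regret of $h$ on $I$ is at most $1+2mD$. The learner uses none of $D$, $\gamma$, $\mu$ and $h$.

**Step 1: build lists of classifiers.** Let $n_j=d2^j$, and let $J$ be the largest index with $n_J\le m/(4k)$. Then $2^{-J}\le8dk/m$. The *probes* are the instances $X_{\tau-ik}$ for $1\le i\le n_J$.

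For each $0\le j\le J$, form a weighted list $\mathcal L_j$ from the first $n=n_j$ probes. An entry is specified by three choices.

1. Choose an integer $1\le w\le n/2$. This fixes $2w$ disjoint groups of $\lfloor n/(2w)\rfloor$ probe indices each.
2. Choose $w$ of the groups. Together they contain at least $n/4$ probes.
3. Choose a labeling of the $n$ probes by $\mathcal H$. By Sauer's lemma there are at most $(e2^j)^d$ labelings.

The entry is the output of the learner $\mathbb A$ from (T5) on the chosen labeled groups. Give it weight $2^{-w-1}4^{-w}(e2^j)^{-d}$. Also include the zero classifier with weight $1/2$. The total weight is at most $1$. Let $\mathcal L_{-1}$ contain only $h_{-1}=0$, with weight $1$.

**Step 2: each list approximates $h$.** Apply (T2) to the probes, and then maximally couple each independent copy to $\mu$. This gives i.i.d. *ideal* points with law $\mu$, each differing from its probe with probability at most $\gamma$. We generate them from the probes using fresh randomness. Let $N_j$ be the number of mismatches among the first $n_j$ probes, so that $\mathbb EN_j\le\gamma n_j$.

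Consider the ideal points labeled by $h$. By (T5) and a union bound, the following holds with probability at least $1-\sum_{w\ge1}4^we^{-3w-v}\ge1-e^{-v}$. For every $w$ and every choice of $w$ groups, the output of $\mathbb A$ has error at most $4C_0(d+3w+v)/n_j$. The least $v\ge0$ for which this holds therefore has expectation at most $1$.

Now take $w=N_j+1$. If $w\le n_j/2$, at least $w$ groups contain no mismatch. Let $h_j\in\mathcal L_j$ be the entry given by $w$ such groups and the labeling $h$. Otherwise let $h_j=0$, whose error is at most $1\le2w/n_j$. Taking expectations gives
$$\mathbb E\,\mu(h_j\ne h)\le C(2^{-j}+\gamma),\qquad\mathbb E\ln\frac1{\operatorname{weight}(h_j)}\le C\big(d(j+1)+\gamma n_j\big).\tag{2}$$

The classifier $h_j$ depends only on the data up to time $\tau-k$ and on fresh randomness. For $t\in I$, replacing $X_t$ by an independent draw from $\mu$ thus changes probabilities by at most $b(k)+D$. Hence
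$$\Pr\big(h_j(X_t)\ne h(X_t)\big)\le C(2^{-j}+\gamma).\tag{3}$$

**Step 3: combine the lists online.** At each level $0\le j\le J$, run (T4) with $\eta_j=\sqrt{n_j/m}\le1/2$. The experts are the differences $u=g-g'$ with $g\in\mathcal L_j$ and $g'\in\mathcal L_{j-1}$, under the product weights.

In round $t$, let $p_{t,j}$ be the weighted mean of $u(X_t)$ at level $j$, and put $p_t=\sum_jp_{t,j}$. Predict $1$ with probability equal to $p_t$ clipped to $[0,1]$. The probability of a mistake is at most $|p_t-Y_t|$. Then set $\xi_t=\operatorname{sign}(p_t-Y_t)$ and give each expert the loss $\xi_tu(X_t)$.

Let $u_j=h_j-h_{j-1}$, so that $\sum_ju_j=h_J$. By convexity,
$$|p_t-Y_t|-|h_J(X_t)-Y_t|\le\sum_{j=0}^J\xi_t\big(p_{t,j}-u_j(X_t)\big).$$

By (3), we have $\mathbb E\,u_j(X_t)^2\le C(2^{-j}+\gamma)$; for $j=0$ this is trivial. The guarantee (T4) holds on every realization. Together with (2), it bounds the expected contribution of level $j$ over $I$ by
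$$C\,\frac{d(j+1)+\gamma n_j}{\eta_j}+C\eta_jm(2^{-j}+\gamma)\le C(j+1)2^{-j/2}\sqrt{dm}+C\gamma\sqrt{mn_j}.$$
These terms sum to at most $C(\sqrt{dm}+\gamma m)$.

**Step 4: sum over windows.** By (3), the expected loss of $h_J$ on $I$ exceeds that of $h$ by at most $C(dk+\gamma m)$. The regret on $I$ is therefore at most
$$C\big(\sqrt{dm}+dk+mD+m\,b(k)\big).$$

There are at most $T/m$ such windows, and their values of $D$ sum to at most $2V$. The first window costs at most $m\le mV$. Thus
$$R_T\le C\Big(T\sqrt{d/m}+\frac{Tdk}m+mV+T\,b(k)\Big).$$

If $dkV/T\le1/16$, choose $m=\lceil\max\{d^{1/3}(T/V)^{2/3},\sqrt{dkT/V}\}\rceil$, which is at least $4dk$. This gives
$$R_T\le C\big((dVT^2)^{1/3}+\sqrt{dkVT}+T\,b(k)\big).$$
If $dkV/T>1/16$, the same bound follows from $R_T\le T$. Optimizing over $k$ proves the theorem. ∎

### D.2 Proof of Corollary 4.8

A class with two distinct members shatters a point. Theorem 4.1 therefore gives the lower bound $c(VT^2)^{1/3}$ in every row.

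If the Littlestone dimension $L$ is finite, restart the learner of (T6) every $m=\lceil(T/V)^{2/3}\rceil$ rounds. On a window with drift $D$, the best fixed classifier has regret at most $2mD$. Hence
$$R_T\le CT\sqrt{L/m}+2mV=O\big((VT^2)^{1/3}\big).$$

The second row follows from 1-richness and Theorems 4.1 and 4.7. The expression in that row is at most $3T$, so the truncation in $\Gamma_1$ affects only constants. The third row follows from Theorem 4.1 with $d=T$.

For the final claim, put $x=V/T$, which can be any number in $(0,1]$. If $b(k)=O(1/k)$, then $k=\lceil x^{-1/3}\rceil$ gives $\sqrt{kx}+b(k)=O(x^{1/3})$.

Conversely, suppose there is a constant $A$ such that for every $x$, some $k$ satisfies $\sqrt{kx}+b(k)\le Ax^{1/3}$. Given an integer $j\ge A^2$, take $x=(A^2/j)^3$. The corresponding $k$ is at most $j$, so $b(j)\le b(k)\le A^3/j$. ∎
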